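# Limits of closed-form solutions for weighted-least-squares covariance paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ning derived differential equations for the covariance paths that minimize a weighted-least-squares cost on the system matrix of a linear stochastic system, and left their closed-form solution open. We determine for which noise covariances such a solution exists, in every dimension $n\ge2$ and for every positive weight. For isotropic noise, each path is an exponential polynomial in time, given explicitly by its initial state and costate. For every other noise covariance, some optimal path has no closed form, even when integrals, solutions of linear differential equations and abelian functions are allowed. The main result is a sharp lower bound for noise covariances with distinct eigenvalues. For almost all endpoints, each entry of each optimal path satisfies an algebraic differential equation of order $n(n+1)-1$ and none of lower order, even with closed-form coefficients.

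## I. Introduction

Let $d\boldsymbol x_t=A_t\boldsymbol x_t\,dt+B\,d\boldsymbol w_t$ be a linear stochastic system of dimension $n\ge2$, and put $Q=BB'$. Its state covariance obeys
$$\dot P_t=A_tP_t+P_tA_t'+Q. \tag{1}$$
For $\epsilon>0$ let $f_\epsilon(A)=\|A_{\rm s}\|_{\rm F}^2+\epsilon\|A_{\rm a}\|_{\rm F}^2$, where $A_{\rm s}$ and $A_{\rm a}$ are the symmetric and antisymmetric parts of $A$. The weighted-least-squares path between two positive definite matrices solves
$$\min_{P_t,A_t}\Big\{\int_0^1f_\epsilon(A_t)\,dt\ \Big|\ (1)\text{ holds},\ P_0,P_1\text{ given}\Big\}. \tag{2}$$

A minimizer exists by weak compactness in $L^2$. Since $A\mapsto AP+PA'$ is onto the symmetric matrices, the multiplier rule applies. With $\alpha=(1+\epsilon)/(2\epsilon)$, it gives a symmetric costate $\Pi$ such that $A=-P\Pi+\alpha[P,\Pi]$ and
$$\dot P=-2P\Pi P+\alpha[[P,\Pi],P]+Q,\qquad \dot\Pi=2\Pi P\Pi+\alpha[[P,\Pi],\Pi]. \tag{3}$$
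We call the solutions of (3) stationary paths. The equations have the form $\dot P=\partial H/\partial\Pi$, $\dot\Pi=-\partial H/\partial P$, with
$$H=\operatorname{tr}(Q\Pi)-f_\epsilon(A)=\operatorname{tr}\big(Q\Pi-(P\Pi)^2+\tfrac\alpha2[P,\Pi]^2\big). \tag{4}$$

Ning [1] derived (3) for $Q=\sigma^2I$ and solved it for $n=1$. The noiseless case is solved in [1], [2], and the noisy matrix case is left open in [1]. For $\epsilon=1$ the cost is the spatial part of Brockett's attention functional [3]. Sabbagh, Eldesoukey, Abdelgalil and Georgiou study that cost for noisy systems and give explicit solutions when the noise vanishes [4]. They also find a Lax equation for a related noiseless problem [5]. We ask how far such explicit solutions can be extended.

We interpret "closed form" broadly, following Umemura's classical functions [6]. A *closed-form field* is a field of meromorphic functions of $t$ on a disc, obtained from $\mathbb C$ in finitely many steps. Each step adjoins one of the following:

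- a function algebraic over the current field;
- the entries of a fundamental matrix of a linear differential system with coefficients in the current field;
- the abelian functions of a fixed lattice, evaluated at a tuple from the current field.

A function has a *closed form* if it lies in such a field. This allows arbitrary complex constants, and arbitrarily nested integrals, exponentials, logarithms, and Bessel, hypergeometric and elliptic functions.

System (3) has $n(n+1)$ unknowns, and conservation of $H$ lowers its order to
$$d=n(n+1)-1.$$
The main contribution of this paper is that no further reduction is possible when $Q$ has distinct eigenvalues. In that case, for almost all endpoints, no entry of an optimal $P_t$ or $A_t$ satisfies an algebraic differential equation of order less than $d$ over any closed-form field (Proposition 8). For isotropic noise, by contrast, a short computation in the rotating frame of [1] solves (3). Together these results show that all optimal paths have closed forms if and only if $Q$ is a multiple of the identity (Proposition 9).

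The proof expands (3) around its diagonal solutions. The use of monodromy to exclude conserved quantities is due to Ziglin [7], and higher-order obstructions were developed by Morales-Ruiz, Ramis and Simó [8]. Casale and Weil [9] use variational equations to prove irreducibility of second-order equations. Two further ideas come from the model theory of differential fields [10]–[12]: testing products of a system for conserved quantities, and studying its quotients through invariant foliations. We prove the versions that we need.

Section II solves the isotropic case. Section III analyzes nearly diagonal paths, and Section IV uses this analysis to exclude conserved quantities and reduced equations. Section V proves the lower bound. Section VI gives examples, and Section VII concludes.

We write $[X,Y]=XY-YX$, for matrices as well as vector fields, and $\operatorname{trdeg}$ for transcendence degree. The *constants* of a differential field are its elements with zero derivative. We use the standard fact [13] that a differential field and the constants of any extension are linearly disjoint over the constants of the smaller field.

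## II. Covariance paths under isotropic noise

**Proposition 1.** *Let $Q=\sigma^2I$. Given the initial values $P_0,\Pi_0$, put $M=[P_0,\Pi_0]$, $C=\Pi_0P_0^2\Pi_0-\sigma^2\Pi_0$ and*
$$\begin{bmatrix}\Psi_t&\Xi_t\end{bmatrix}=\begin{bmatrix}I&0\end{bmatrix}\exp\left(t\begin{bmatrix}0&I\\C&-M\end{bmatrix}\right)\begin{bmatrix}I&P_0\\-P_0\Pi_0&\sigma^2I-P_0\Pi_0P_0\end{bmatrix}.$$
*On its interval of existence, the solution of (3) satisfies*
$$P_t=e^{\alpha Mt}\,\Xi_t\Psi_t'\,e^{-\alpha Mt}. \tag{5}$$

*Proof.* Equations (3) give $\frac d{dt}[P,\Pi]=[Q,\Pi]=0$. As in [1], the matrices $\hat P=e^{-\alpha Mt}Pe^{\alpha Mt}$ and $\hat\Pi=e^{-\alpha Mt}\Pi e^{\alpha Mt}$ then solve (3) with $\alpha=0$.

For $\hat A=-\hat P\hat\Pi$ we have $\dot{\hat A}=-\sigma^2\hat\Pi$ and $\hat A'-\hat A=M$. The matrix $\hat A'\hat A-\sigma^2\hat\Pi$ has zero derivative, so $\dot{\hat A}=C-\hat A'\hat A$.

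We linearize this Riccati equation. Define $\Psi$ by $\dot\Psi=\hat A\Psi$, $\Psi_0=I$, and put $\Xi=\hat P(\Psi')^{-1}$. Then $\ddot\Psi=C\Psi-M\dot\Psi$. Also $\dot\Xi=\hat A\Xi+\sigma^2(\Psi')^{-1}$, whence
$$\ddot\Xi=\dot{\hat A}\Xi+\hat A\dot\Xi-\hat A'(\dot\Xi-\hat A\Xi)=C\Xi-M\dot\Xi .$$
The initial values agree with those in the statement, and $\hat P=\Xi\Psi'$. ∎

## III. Nearly diagonal covariance paths

In Sections III and IV we assume that
$$Q=\operatorname{diag}(q_1,\dots,q_n),\qquad q_1>\dots>q_n\ge0 .$$
The matrices $P,\Pi$ are complex symmetric, and $h\neq0$ is a fixed complex number.

The polynomial $H-h$ is irreducible. Indeed, as a polynomial in $\Pi$ it has constant term $-h$, and its quadratic part has generic rank $n(n+1)/2\ge3$, as one sees at $P=I$. Thus $X=\{H=h\}$ is an irreducible variety of dimension $d$. Let $L$ be its field of rational functions. We denote by $v$ the vector field (3), regarded as a derivation of $L$.

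### A. On the coordinates

Let $e=(i,j)$ range over the pairs with $i<j$. Write
$$\Pi=e^{-\Phi}\operatorname{diag}(\lambda_i)e^{\Phi},\qquad P=e^{-\Phi}\tilde Pe^{\Phi},$$
where $\Phi$ is antisymmetric, $\tilde P$ is symmetric, and
$$\Phi_{ij}=\phi_e,\qquad\tilde P_{ii}=m_i/\lambda_i,\qquad \tilde P_{ij}=\mu_e/(\lambda_j-\lambda_i).$$
Put $y_e=(\phi_e,\mu_e)$ and $y=(y_e)$. Then $(m,\lambda,y)$ are local coordinates near the points where $y=0$ and the $\lambda_i$ are distinct and nonzero.

Substitution into (4) gives $H=\sum_ih_i-\sum_eH_e+O(|y|^3)$, where
$$h_i=q_i\lambda_i-m_i^2,\qquad H_e=a_e\mu_e^2+b_e\phi_e^2,$$
$$a_e=\alpha+\frac{2\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\qquad b_e=(q_i-q_j)(\lambda_i-\lambda_j).$$
Moreover,
$$\operatorname{tr}(P\,d\Pi)=\sum_im_i\,d\log\lambda_i-2\sum_e\mu_e\big(d(e^\Phi)e^{-\Phi}\big)_{ij},$$
and the second sum involves only $y$. Hamilton's equations therefore become
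$$\dot\lambda_i=2m_i\lambda_i,\qquad \dot m_i=\lambda_i\frac{\partial H}{\partial\lambda_i},\qquad \dot\phi_e=-a_e\mu_e+O(|y|^2),\qquad\dot\mu_e=b_e\phi_e+O(|y|^2). \tag{6}$$

At $y=0$ we parametrize the scalar paths by
$$m_i=\omega_i\frac{1+q_iu_i}{1-q_iu_i},\qquad\lambda_i=\frac{4\omega_i^2u_i}{(1-q_iu_i)^2}. \tag{7}$$
Then $h_i=-\omega_i^2$, and the $i$th scalar equation is the vector field $\partial_i=2\omega_iu_i\,\partial/\partial u_i$.

Let $\mathcal C$ be the function field of the irreducible quadric $\sum_i\omega_i^2=-h$, and put
$$\mathcal K=\mathcal C(u_1,\dots,u_n),\qquad\mathcal A=\mathcal K(y).$$
The quadric lies in no affine hyperplane, so the $\omega_i$ are linearly independent over $\mathbb C$.

Since $q_1>0$, the equation $H=h$ determines $\lambda_1$ as a power series in $y$. We use (7) for all $m_i$ and for $\lambda_2,\dots,\lambda_n$. Then $\lambda_1$ equals its value in (7) up to $O(|y|^2)$. From now on $a_e,b_e,H_e$ are evaluated at (7).

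In these coordinates every element of $L$ expands as $\sum_{p\ge p_0}F_p$, with $F_p\in\mathcal A$ homogeneous of degree $p$ in $y$. Such series form a field $\hat L$. We call the lowest degree present the *valuation*. Rational vector fields expand in the same way, a vector field of degree $p$ being one that raises degrees by $p$.

By (6), $v$ has valuation zero, and its lowest term is
$$\delta=\sum_i\partial_i+\sum_e\Big(-a_e\mu_e\frac{\partial}{\partial\phi_e}+b_e\phi_e\frac\partial{\partial\mu_e}\Big).$$
Equations (6) also give
$$vF=\delta F+O(|y|^2)\quad(F\in\mathcal K),\qquad vh_i=\sum_e\partial_iH_e+O(|y|^3)\quad(i\ge2). \tag{8}$$

For $e=(i,j)$ define
$$R_e=\partial_jH_e,\qquad S_e=a_e/\phi_e^2,\qquad \mathcal E_e=\phi_e\frac{\partial}{\partial\phi_e}+\mu_e\frac{\partial}{\partial\mu_e}.$$
Each $\mathcal E_e$ commutes with $\delta$. Since $\delta H_e=\partial_iH_e+\partial_jH_e$, for $c_i,c_j\in\mathcal C$ we have
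$$c_i\partial_iH_e+c_j\partial_jH_e\equiv(c_j-c_i)R_e\pmod{\delta\mathcal A}. \tag{9}$$

The same construction applies to a product $X^k$, with $v$ acting on all factors at once. The indices $i$ then run over all factors, each pair $e$ lies within one factor, and $\mathcal C$ is the function field of a product of $k$ quadrics. The $\omega_i$ remain linearly independent.

### B. The Legendre case

When all but one of the $\lambda_i$ tend to zero, $\delta$ reduces to Legendre equations. We treat these first.

**Proposition 2.** *Let $\nu_1,\dots,\nu_p$ be distinct negative numbers and let $g=z^2-1$. Define a $\mathcal C$-linear derivation of $\mathcal C(z)[\phi_1,\chi_1,\dots,\phi_p,\chi_p]$ by*
$$\bar\delta z=g,\qquad\bar\delta\phi_j=\chi_j,\qquad\bar\delta\chi_j=\nu_jg\phi_j. \tag{10}$$

*(a) If $\bar\delta F=\kappa F$ with $\kappa\in\mathcal C(z)$, then $F\in\mathcal C(z)$.*

*(b) Let $p=1$, $\kappa\in\mathcal C\setminus\mathbb C$ and $\beta\in\mathbb C\setminus\{0\}$. No quadratic form $G$ in $(\phi,\chi)$ over $\mathcal C(z)$ satisfies*
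$$\bar\delta G+\kappa G=\nu\phi^2+\beta\chi^2/g .$$

*Proof.* (a) Suppose that $F\notin\mathcal C(z)$. By evaluating its coefficients and those of $\kappa$ at a general value of $\omega$, we may replace $\mathcal C$ by $\mathbb C$. With $z$ as the independent variable, (10) is the system
$$d\phi_j/dz=\chi_j/g,\qquad d\chi_j/dz=\nu_j\phi_j .$$
This is Legendre's equation with $\ell(\ell+1)=\nu_j$.

The residues at $z=\pm1$ are nilpotent, so the two monodromy matrices are $I+N_j^\pm$ with $N_j^\pm$ nilpotent. Solutions at infinity have exponents $\ell$ and $-\ell-1$, so the product of the two matrices has trace $2\cos2\pi\ell$. Hence
$$c_j:=\operatorname{tr}(N_j^+N_j^-)=-4\cos^2\big(\pi\sqrt{\nu_j+1/4}\big).$$
The cosine is positive and strictly decreasing in $\nu_j$ on $(-\infty,0)$. Thus the $c_j$ are distinct and nonzero. In a suitable basis of the $j$th plane,
$$N_j^+=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad N_j^-=\begin{bmatrix}0&0\\c_j&0\end{bmatrix}.$$

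Along each solution, $F$ satisfies the scalar linear equation $g\,dF/dz=\kappa F$. At a general base point $z_0$, the polynomial $F(z_0,\cdot)$ is therefore an eigenvector of both monodromies. These are unipotent, so it is annihilated by the linear vector fields $N^\pm=\bigoplus_jN_j^\pm$.

Repeated brackets with $[N^+,N^-]$ give nonzero multiples of $\bigoplus_jc_j^lN_j^\pm$ for all $l\ge0$. By the Vandermonde determinant, each individual $N_j^\pm$ annihilates $F(z_0,\cdot)$. This polynomial is then constant, a contradiction.

(b) Write $G=G_1\phi^2+G_2\phi\chi+G_3\chi^2$ and $D=g\,d/dz+\kappa$. The equation says that
$$DG_1+\nu gG_2=\nu,\qquad DG_2+2G_1+2\nu gG_3=0,\qquad DG_3+G_2=\beta/g.$$
Put $b=\beta/(\kappa^2-4)$ and $G_3=b(\kappa+2z)/g+Y$. The third equation becomes $G_2=2b-DY$. Eliminating $G_1$ from the other two gives
$$D^3Y-2\nu\big(D(gY)+gDY\big)=2\nu+2b\kappa^2(1+\nu)+4\nu b\kappa z. \tag{11}$$

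A pole of $Y$ of order $l$ at a finite point other than $\pm1$ produces a pole of order $l+3$ on the left. A pole of order $l$ at $\pm1$ survives, with its leading coefficient multiplied by $(\kappa\mp2l)^3\ne0$. So $Y$ is a polynomial.

If $Y$ has degree $l\ge0$, the coefficient of $z^{l+3}$ on the left is the leading coefficient of $Y$ times
$$(l+1)\big(l(l+2)-4\nu\big)>0 .$$
Thus the left side of (11) is zero or has degree at least three. The right side has degree exactly one. ∎

### C. The linearized equations

**Proposition 3.** *The following statements hold for every product $X^k$.*

*(a) Let $G$ be a vector over $\mathcal A$ and $N$ a square matrix over $\mathcal K$. If $\delta G-NG$ is polynomial in $y$, then so is $G$.*

*(b) The constants of $(\mathcal A,\delta)$ are the elements of $\mathcal C$.*

*(c) The elements $1$, $R_e$ and $S_e$, with $e$ ranging over all pairs, are linearly independent over $\mathcal C$ modulo $\delta\mathcal A$.*

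*Proof.* We first describe the reduction to (10). Fix an index $i$ with $q_i>0$ and put $z=m_i/\omega_i$. Then $\mathcal C(u_i)=\mathcal C(z)$ and $\lambda_i=\omega_i^2g/q_i$. Expand elements of $\mathcal K$ as iterated Laurent series in the $u_l$, $l\ne i$, with monomials ordered lexicographically. The leading term is the one of lowest order.

Up to terms of positive order, every $a_e$ equals $\alpha$. To the same accuracy, $b_e=(q_i-q_j)\lambda_i$ if $e$ joins $i$ to some $j$, and $b_e=0$ otherwise. Put $\chi_e=-\alpha\mu_e/\omega_i$. If $F\in\mathcal K[y]$ has leading term $u^\gamma\bar F$, it follows that
$$\delta F=u^\gamma\Big(\omega_i\bar\delta+2\sum_l\gamma_l\omega_l\Big)\bar F+\text{higher terms}. \tag{12}$$
Here $\bar\delta$ has the form (10), with $\nu_e=\alpha(q_j/q_i-1)$ if $e$ joins $i$ to $j$, and $\nu_e=0$ otherwise.

(a) Suppose that an irreducible $F\in\mathcal K[y]$ divides a denominator of $G$. Consider an entry with a pole of maximal order along $F$. Applying $\delta$ raises that order unless $F$ divides $\delta F$. Since $\delta$ preserves degrees, we get $\delta F=\kappa F$ with $\kappa\in\mathcal K$.

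The same equation holds for each component of $F$ that is homogeneous in every $y_e$. Replace $F$ by such a component of positive degree. Among the pairs that it involves in some one factor of $X^k$, choose $(i,j)$ with $i$ least. Then $q_i>0$, and the involved pairs containing $i$ have distinct negative $\nu_e$.

By (12), $\bar\delta\bar F=\bar\kappa\bar F$ for some $\bar\kappa\in\mathcal C(z)$. Regard $\bar F$ as a polynomial in the variables of the pairs not containing $i$. On monomials in these variables, $\bar\delta$ lowers the total degree in the $\phi_e$. The coefficient of a monomial for which this degree is maximal therefore satisfies the same equation as $\bar F$. That coefficient has positive degree in $y_{(i,j)}$, which contradicts Proposition 2(a).

(b) If $\delta F=0$ and $F\ne0$, then $F$ and $1/F$ are polynomial in $y$ by (a). So $F\in\mathcal K$. Expand $F$ in all the $u_l$. The derivation $\delta$ multiplies $u^\gamma$ by $2\sum_l\gamma_l\omega_l$, which vanishes only for $\gamma=0$. Hence $F\in\mathcal C$.

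(c) The operators $\mathcal E_e$ act on $\mathcal A/\delta\mathcal A$. The listed elements are joint eigenvectors with distinct lists of eigenvalues. It therefore suffices to show that none of them lies in $\delta\mathcal A$.

If $\delta G=1$, then $G$ is polynomial in $y$ by (a), and we may replace it by its term in $\mathcal K$. But the expansion of $\delta G$ in the $u_l$ then has no constant term.

If $\delta r=-S_e$, the vector $G=(r\phi_e,\ r\mu_e+1/\phi_e)$ satisfies $\delta G_1=-a_eG_2$ and $\delta G_2=b_eG_1$. It is polynomial by (a). This contradicts $\phi_eG_2-\mu_eG_1=1$ at $y=0$.

Finally, suppose that $\delta G=R_e$ with $e=(i,j)$. By (a), we may take $G$ to be a quadratic form in $y_e$ over $\mathcal K$. Use the reduction at $i$. The leading term of $R_e=2m_j\lambda_j\,\partial H_e/\partial\lambda_j$ is
$$8\omega_j^3u_j\Big(\frac{2\mu_e^2}{\lambda_i}-(q_i-q_j)\phi_e^2\Big)=\frac{8q_i\omega_j^3}{\alpha}\,u_j\Big(\nu_e\phi_e^2+\frac2\alpha\,\frac{\chi_e^2}g\Big).$$
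The term displayed in (12), applied to $G$, is nonzero by Proposition 2(a). So the leading monomial of $G$ is $u_j$. A multiple of $\bar G$ then solves the equation of Proposition 2(b), with $\kappa=2\omega_j/\omega_i\notin\mathbb C$ and $\beta=2/\alpha$. This is impossible. ∎

## IV. Conserved quantities and reduced equations

We keep the assumptions of Section III: the eigenvalues of $Q$ are distinct and $h\ne0$.

### A. Conserved quantities

**Proposition 4.** *For every $k\ge1$, each rational function $F$ on $X^k$ with $vF=0$ is a complex number.*

*Proof.* Let $F\ne0$. Its lowest term is a constant of $\delta$. By Proposition 3(b), $F$ has valuation zero and $F_0\in\mathcal C$. By (8), the terms of degree one in $vF=0$ give $\delta F_1=0$, so $F_1=0$.

The field $\mathcal C$ is algebraic over the field generated by the $h_i$, $i\ge2$. Write $dF_0=\sum_ic_i\,dh_i$ with $c_i\in\mathcal C$ and with $c_1=0$ in each factor. By (8) and (9), the terms of degree two give
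$$\sum_{e=(i,j)}(c_j-c_i)R_e\in\delta\mathcal A .$$
Proposition 3(c) forces all $c_i$ to vanish, so $F_0\in\mathbb C$. Now $F-F_0$ is conserved and has no term of degree zero or less. By the first step, it is zero. ∎

### B. Invariant subspaces

Call an $L$-subspace $\mathcal F$ of the rational vector fields on $X$ *invariant* if $[v,\mathcal F]\subset\mathcal F$.

**Proposition 5.** *Every invariant subspace has dimension at most one or codimension at most one.*

*Proof.* We pass to lowest terms and split them into four layers. We then show that a linear relation in one layer forces a relation in the next, cyclically.

*Step 1: lowest terms.* Extend $\mathcal F$ to $\hat L$, and use a frame of vector fields of degree zero. The series of nonnegative valuation form a discrete valuation ring. Hence the extended space has a basis $w^{(a)}$ of valuation zero whose lowest terms $w_0^{(a)}$ are linearly independent. We then have
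$$[v,w^{(a)}]=\sum_b\Gamma_{ab}w^{(b)}, \tag{13}$$
with coefficients $\Gamma_{ab}$ of nonnegative valuation.

Let $\mathcal N_0$ be the $\mathcal A$-span of the $w_0^{(a)}$. It has the same dimension as $\mathcal F$. It is stable under $\nabla=[\delta,\cdot\,]$ by (13), and under $[\mathcal E,\cdot\,]$, where $\mathcal E=\sum_e\mathcal E_e$.

*Step 2: four layers.* Give a derivation $w$ of $\mathcal A$ the coordinates
$$s_i=\frac{w(\omega_i)}{\omega_i},\qquad\tau_i=\frac{w(u_i)}{2\omega_iu_i},\qquad\rho_e=\phi_ew(\mu_e)-\mu_ew(\phi_e),\qquad r_e=\frac{w(\phi_e)}{\phi_e}.$$
They are subject only to $\sum_i\omega_i^2s_i=0$. Direct differentiation gives the coordinates of $\nabla w$:
$$\begin{aligned}
s_i(\nabla w)&=\delta s_i,\\
\tau_i(\nabla w)&=\delta\tau_i-s_i,\\
\rho_e(\nabla w)&=\delta\rho_e-\tau_i\partial_iH_e-\tau_j\partial_jH_e&&\text{if }s=0,\\
r_e(\nabla w)&=\delta r_e+\rho_eS_e&&\text{if }s=\tau=0.
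\end{aligned} \tag{14}$$
Define $\mathcal N_0\supset\mathcal N_1\supset\mathcal N_2\supset\mathcal N_3\supset\mathcal N_4=0$ by imposing successively $s=0$, $\tau=0$, $\rho=0$ and $r=0$. Call $s,\tau,\rho,r$ the *top coordinates* of $\mathcal N_0,\mathcal N_1,\mathcal N_2,\mathcal N_3$, respectively.

By (14), the top coordinates of the elements of $\mathcal N_l$ form a space stable under $\delta$. Differentiating its reduced row echelon basis shows that this basis has entries in $\mathcal C$. This has two consequences. The space is cut out by linear relations over $\mathcal C$. Also, $\mathcal N_l$ is spanned modulo $\mathcal N_{l+1}$ by vectors whose top coordinates lie in $\mathcal C$. We call such vectors *special*. A special $w\in\mathcal N_l$ has $\nabla w\in\mathcal N_{l+1}$.

*Step 3: propagation of relations.* We claim the following, for coefficients in $\mathcal C$ and for every pair $e=(i,j)$.

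1. If $\sum c_{e'}r_{e'}=0$ on $\mathcal N_3$, then $c_e\rho_e=0$ on $\mathcal N_2$.
2. If $\sum c_{e'}\rho_{e'}=0$ on $\mathcal N_2$, then $c_e(\tau_i-\tau_j)=0$ on $\mathcal N_1$.
3. If $\sum c_l\tau_l=0$ on $\mathcal N_1$, then $\sum c_ls_l=0$ on $\mathcal N_0$.
4. If $\sum c_l\omega_l^2s_l=0$ on $\mathcal N_0$, then $(c_i-c_j)r_e=0$ on $\mathcal N_3$.

For rules 1–3, take a special $w$ in the space named in the conclusion, and apply the hypothesis to $\nabla w$. By (14) and (9), the respective elements
$$\sum_e c_e\rho_eS_e,\qquad\sum_e c_e(\tau_j-\tau_i)R_e,\qquad\sum_l c_ls_l$$
lie in $\delta\mathcal A$. Proposition 3(c) gives the conclusions.

Rule 4 uses the second-order term of $v$. Subtracting $c_1$ from every $c_l$, we may assume that $c_1=0$. The one-form $\eta=\sum_{l\ge2}c_l\,dh_l$ vanishes on $\mathcal N_0$. By (8), its Lie derivative
$$\zeta=\sum_{l\ge2}\big(c_l\,d(vh_l)+(vc_l)\,dh_l\big)$$
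has valuation at least two. By (13),
$$v\big(\eta(w^{(a)})\big)=\sum_b\Gamma_{ab}\,\eta(w^{(b)})+\zeta(w^{(a)}). \tag{15}$$
Let $\theta_p$ be the linear form on $\mathcal N_0$ that sends $w_0^{(a)}$ to the term of degree $p$ in $\eta(w^{(a)})$. Then $\theta_0=0$. The terms of degree one in (15), together with homogeneity, give
$$\delta(\theta_1(w))=\theta_1(\nabla w),\qquad\mathcal E(\theta_1(w))=\theta_1(w)+\theta_1([\mathcal E,w]). \tag{16}$$
These identities hold on the basis, and hence on $\mathcal N_0$ by the Leibniz rule.

Suppose that $\theta_1\ne0$. Take the largest $l$ such that $\theta_1$ is nonzero on $\mathcal N_l$, and a special $w\in\mathcal N_l$ with $\theta_1(w)\ne0$. The first identity in (16) gives $\theta_1(w)\in\mathcal C$. The coordinates of $[\mathcal E,w]$ are $(\mathcal Es,\mathcal E\tau,(\mathcal E-2)\rho,\mathcal Er)$. Thus $[\mathcal E,w]$ is congruent to $0$ or $-2w$ modulo $\mathcal N_{l+1}$. The second identity now reads $0=\pm\theta_1(w)$, a contradiction.

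So $\theta_1=0$, and the terms of degree two in (15) give
$$\delta(\theta_2(w))=\theta_2(\nabla w)+\zeta_2(w)\qquad(w\in\mathcal N_0).$$
A special vector of $\mathcal N_3$ has the form $w=\sum r_e\mathcal E_e$ with $r_e\in\mathcal C$. It satisfies $\nabla w=0$ and $dh_l(w)=0$. By (8),
$$\delta(\theta_2(w))=2\sum_er_e(c_i\partial_iH_e+c_j\partial_jH_e).$$
Rule 4 follows from (9) and Proposition 3(c).

*Step 4: conclusion.* Suppose first that $r_e=0$ on $\mathcal N_3$ for some $e=(i,j)$. Rules 1–3 give, in turn, $\rho_e=0$ on $\mathcal N_2$, $\tau_i=\tau_j$ on $\mathcal N_1$, and $s_i=s_j$ on $\mathcal N_0$. Apply rule 4 with $c_i=\omega_i^{-2}$, $c_j=-\omega_j^{-2}$ and all other coefficients zero. It gives $r_{e'}=0$ on $\mathcal N_3$ for every pair $e'$ sharing one index with $e$.

By repetition these conclusions hold for all pairs. Then $\mathcal N_2=0$ and $\dim\mathcal N_1\le1$. The $s_i$ are all equal on $\mathcal N_0$, so they vanish because $\sum\omega_i^2=-h\ne0$. Thus $\dim\mathcal N_0\le1$.

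Suppose instead that no $r_e$ vanishes identically on $\mathcal N_3$. By rule 4, the only relation among the $s_i$ on $\mathcal N_0$ is $\sum\omega_i^2s_i=0$, up to a factor. By rule 3, the only possible relation among the $\tau_i$ on $\mathcal N_1$ is $\sum\omega_i^2\tau_i=0$. This is not a multiple of any $\tau_i-\tau_j$, since $h\ne0$. By rule 2 there is no relation among the $\rho_e$ on $\mathcal N_2$. By rule 1 there is then none among the $r_e$ on $\mathcal N_3$. Thus $\mathcal N_0$ has codimension at most one. ∎

### C. Reduced equations

**Proposition 6.** *If $F\in L\setminus\mathbb C$, then $F,vF,\dots,v^{d-1}F$ are algebraically independent over $\mathbb C$.*

*Proof.* Otherwise some $v^pF$ with $p<d$ is algebraic over its predecessors. Differentiation shows that all later derivatives are algebraic over the same elements. So the field $E=\mathbb C(F,vF,\dots)$ has transcendence degree between $1$ and $d-1$.

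The vector fields annihilating $E$ form an invariant subspace $\mathcal F$. It is closed under brackets, and $1\le\dim\mathcal F\le d-1$. By Proposition 4, $v\notin\mathcal F$.

If $\dim\mathcal F=1$, then $\mathcal F+Lv$ is invariant of dimension two. Since $d\ge5$, this contradicts Proposition 5. Hence $\mathcal F$ has codimension one.

Consider the one-form $\vartheta=\operatorname{tr}(2\Pi\,dP+P\,d\Pi)$. By (4), $\vartheta(v)=2H$ and $d\vartheta(v,\cdot)=-dH$. On $X$, the form $\vartheta$ is therefore preserved by $v$, and $\ker\vartheta$ is an invariant complement of $Lv$. The invariant space $\mathcal F\cap\ker\vartheta$ has codimension at most two, so Proposition 5 gives $\mathcal F=\ker\vartheta$.

The restriction of the symplectic form $d\vartheta$ to $X$ is nonzero and has $v$ in its kernel. It is therefore nonzero on $\ker\vartheta$. This means that $\ker\vartheta$ is not closed under brackets, a contradiction. ∎

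## V. Covariance paths under anisotropic noise

Each step $K\subset E$ in the construction of a closed-form field has finite transcendence degree. It also has the following superposition property.

**(S)** If $E_1,E_2$ are copies of $E$ over $K$ inside a differential field, then $E_2$ is algebraic over the field generated by $E_1$ and the constants.

This is trivial for an algebraic step. For a linear step it holds because $Y_1^{-1}Y_2$ is constant for any two fundamental matrices $Y_1,Y_2$. An abelian step is a strongly normal extension [6], [13, Ch. VI], and (S) follows from the definition of strong normality.

**Proposition 7.** *Let $Q$ be positive semidefinite with distinct eigenvalues, and let $\epsilon>0$. Let $k_0$ be the field generated over $\mathbb Q$ by $\epsilon$ and the entries of $Q$. Suppose that the $n(n+1)$ upper triangular entries of $P_0,\Pi_0$ are algebraically independent over $k_0$. Put $h=H(P_0,\Pi_0)$.*

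*Then restriction to the solution of (3) identifies $L$ with $\mathbb C(P_t,\Pi_t)$. This field is algebraically independent over $\mathbb C$ from every closed-form field, on any disc where both are defined.*

*Proof.* The hypothesis gives $h\ne0$. The results of Section IV apply after an orthogonal change of basis.

Evaluation at $t=0$ shows that the upper triangular entries of $P_t,\Pi_t$ are algebraically independent over $k_0$. So $k_0(P_t,\Pi_t)$ is the function field of the absolutely irreducible variety $X$ over $k_0(h)$. By Proposition 4 its field of constants is $k_0(h)$. It is therefore linearly disjoint from $\mathbb C$ over $k_0(h)$. This proves the first assertion.

We prove the second by induction on the steps. Let $K$ be algebraically independent from $L$, and let $K\subset E$ be a step. Put $p=\operatorname{trdeg}(K/\mathbb C)$ and $l=\operatorname{trdeg}(E/K)$. Suppose that $E$ is not independent from $L$. Then $\operatorname{trdeg}(EL/KL)\le l-1$.

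Take $k$ copies $E_aL_a$ of $EL$ that are algebraically independent over $K$, and let $U$ be the differential field they generate. One obtains $U$ from the $k$-fold tensor product over $K$ by dividing by a minimal prime and taking fractions. The subfield $L_1\cdots L_k$ is the function field of $X^k$, and
$$\operatorname{trdeg}(U/L_1\cdots L_k)\le p+k(l-1).$$

On the other hand, $E_1\cdots E_k$ has transcendence degree $(k-1)l$ over $E_1$. By (S), $U$ contains $(k-1)l$ constants that are algebraically independent over $\mathbb C$. They remain independent over $L_1\cdots L_k$, whose field of constants is $\mathbb C$ by Proposition 4. Hence $(k-1)l\le p+k(l-1)$, which fails for $k>p+l$. ∎

We can now prove the lower bound.

**Proposition 8.** *Let $n\ge2$ and $\epsilon>0$, and let $Q$ be positive semidefinite with distinct eigenvalues. The following holds for Lebesgue-almost every pair of positive definite endpoints $P_0,P_1$.*

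*Let $x(t)$ be any entry of $P_t$, $\Pi_t$ or $A_t$ along any stationary path joining the endpoints, and in particular along any optimal path. Then no nonzero polynomial $W$ with coefficients in a closed-form field satisfies*
$$W\big(x,\dot x,\dots,x^{(p)}\big)=0\qquad\text{with }p<n(n+1)-1 .$$
*In particular, $x$ has no closed form. The bound is sharp, since $x$ satisfies such an equation with $p=n(n+1)-1$ and constant coefficients.*

*Proof.* Since $k_0$ is countable, the initial values that violate the hypothesis of Proposition 7 form a null set. The map $(P_0,\Pi_0)\mapsto(P_0,P_1)$ is smooth on the open set where the solution exists on $[0,1]$. Its domain and range have equal dimension, so it sends null sets to null sets. For almost all endpoints, Proposition 7 therefore applies to every stationary path joining them.

The entry $x$ is a nonconstant polynomial of degree at most two in $(P,\Pi)$, while $H-h$ is irreducible of degree four. So $x\in L\setminus\mathbb C$. By Proposition 6, the functions $x,\dot x,\dots,x^{(d-1)}$ are algebraically independent over $\mathbb C$. By Proposition 7 they remain so over every closed-form field.

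Finally, $x,\dot x,\dots,x^{(d)}$ are algebraically dependent over $\mathbb C$, because $\operatorname{trdeg}(L/\mathbb C)=d$. ∎

**Proposition 9.** *Let $n\ge2$ and $\epsilon>0$, and let $Q$ be positive semidefinite. The optimal paths $P_t$ of (2) have closed forms for all endpoints if and only if $Q$ is a multiple of the identity.*

*Proof.* Sufficiency is Proposition 1. For necessity, choose an orthonormal basis in which $Q=\operatorname{diag}(Q^{(1)},Q^{(2)})$, where $Q^{(1)}$ is $2\times2$ with distinct eigenvalues.

We claim that the optimal path is unique for endpoints near $(I,I+Q)$. For such endpoints the straight segment has small cost, so every optimal $A_t$ is small in $L^2$. Its transition matrix $T_t$ is then uniformly close to $I$. We have
$$P_t\succeq T_tP_0T_t',\qquad\Pi_t=(T_t')^{-1}\Pi_0T_t^{-1},\qquad\|A_{t,\rm s}\|_{\rm F}\ge\lambda_{\min}(P_t)\|\Pi_t\|_{\rm F}.$$
It follows that $\Pi_0$ is small.

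At $(P_0,\Pi_0)=(I,0)$ the solution is $\bar P_t=I+Qt$. The derivative of $P_1$ with respect to $\Pi_0$ in a direction $\Delta\neq0$ is
$$\int_0^1(\bar A_t\bar P_t+\bar P_t\bar A_t')\,dt,\qquad \bar A_t=-\bar P_t\Delta+\alpha[\bar P_t,\Delta].$$
Its inner product with $\Delta$ is $-2\int_0^1f_\epsilon(\bar A_t)\,dt<0$. By the inverse function theorem, nearby endpoints determine a unique small $\Pi_0$. This proves the claim.

Now take $P_0=\operatorname{diag}(P_0^{(1)},I)$ and $P_1=\operatorname{diag}(P_1^{(1)},I+Q^{(2)})$. Choose $(P_0^{(1)},P_1^{(1)})$ near $(I,I+Q^{(1)})$ and outside the null set of Proposition 8 for $Q^{(1)}$. By uniqueness, the optimal path and its costate are invariant under conjugation by $\operatorname{diag}(I_2,-I)$, so they are block diagonal. Their first blocks form a stationary path for $Q^{(1)}$. By Proposition 8, this path has no closed form. ∎

## VI. Example

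### A. An explicit path with no closed form

Let $n=2$, $\epsilon=1$ and $Q=\operatorname{diag}(2,1)$, and take
$$P_0=\begin{bmatrix}e^{\sqrt5}&e^{\sqrt2}\\e^{\sqrt2}&e^{\sqrt3}\end{bmatrix},\qquad\Pi_0=-\begin{bmatrix}e^{-\sqrt7}&e^{-\sqrt{13}}\\e^{-\sqrt{13}}&e^{-\sqrt{11}}\end{bmatrix}.$$
The costate stays negative definite and its trace increases, so it is bounded. Conservation of (4) then bounds $A_t$. Hence the stationary path exists for all $t\ge0$.

By the Lindemann–Weierstrass theorem, the six entries are algebraically independent over $\mathbb Q$. Propositions 6 and 7 show that the least order of an algebraic differential equation for any entry of $P_t$ is five, even with closed-form coefficients. If $Q$ is replaced by $I$, the same initial values give the exponential polynomial (5).

### B. Comparing the three regularizations

The functional MRI example of [1] has $n=7$. Suppose that the noise intensities of its seven variables are positive and distinct, however slightly they differ.

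For the mass-transport cost of [1], the optimal system matrix is still $-\Pi_0(I-\Pi_0t)^{-1}$. Equation (1) is then linear with rational coefficients, so the path has a closed form.

For the Fisher–Rao cost, congruence by $Q^{-1/2}$ makes the noise isotropic and preserves the cost. The computation of Proposition 1 applies with $\alpha=0$ and again gives a closed form.

For the weighted-least-squares cost, with any $\epsilon>0$ and almost any endpoints, each entry of the optimal path requires a differential equation of order $55$.

## VII. Discussion and conclusion

We have shown that the weighted-least-squares paths of [1] admit an explicit expression in every dimension, and that the isotropy assumed in [1] is exactly the condition for all optimal paths to have closed forms. When the noise covariance has distinct eigenvalues, no nonzero level of the Hamiltonian carries a nonconstant rational conserved quantity. Consequently, any Lax matrix with rational entries has the same spectrum throughout such a level. For almost all endpoints, the order $n(n+1)-1$ then cannot be lowered even for a single entry of the path.

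Formula (5) expresses the path through $\Pi_0$, and we have not addressed how to find the optimal $\Pi_0$ from the endpoints. Our notion of closed form does not include functional inversion or solutions of general nonlinear equations. Finally, for anisotropic noise with repeated eigenvalues, we proved only that some optimal paths have no closed form. In that case the diagonal blocks of $[P,\Pi]$ on the eigenspaces of $Q$ are conserved, and the exact order for generic endpoints remains to be determined.
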